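# Optimistic Ensemble Sampling without Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble approximations to posterior sampling must decide which member to run in each episode. The optimistic ensemble sampling (OPS) rule of Wang, Chen & Murphy (2023) draws a member from a Boltzmann distribution over the returns collected so far. It resembles Exp3, but it has no importance weights and no regret guarantee. We show that the exponential supplies the importance weights implicitly, together with a factor that suppresses all but the earliest episodes. We determine the worst-case regret of OPS at every temperature. With $n$ fixed members and $K\ge n\log n$ episodes, the best temperature gives $\Theta((n\log n)^{1/3}K^{2/3})$. If the members improve over time, every temperature schedule can have linear regret. We then remove the unwanted factor by changing one symbol in the update, which gives regret $O(\sqrt{nK\log K})$ for arbitrarily changing members. A self-tuned version keeps this bound and also has regret $O(n\log K/\Delta)$ when one member leads by an unknown gap $\Delta$. To our knowledge, it is the first bandit algorithm without importance weights to have both guarantees.

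## 1. Introduction

Posterior sampling reinforcement learning (PSRL) explores by running a policy drawn from the posterior (Osband et al., 2013). With neural networks, the posterior is often replaced by a finite ensemble (Lu & Van Roy, 2017). Some members may be poor, and uniform sampling keeps paying for them. Wang et al. (2023) therefore propose OPS, which favors members that have already collected high returns. They report clear gains on sparse reward tasks and observe that the sampling distribution eventually settles on one policy.

This rule has an unusual feature. Only the selected member collects a return, so a score reflects both how good a member is and how often it was chosen. Exp3 corrects for this by dividing each return by its sampling probability (Auer et al., 2002). OPS makes no correction. We ask how much regret the omission causes, and whether importance weights are needed to repair it.

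We find that they are not needed. After a change of variables, the scores of OPS are already importance-weighted estimates. The defect lies in the normalization, which gives later episodes less and less influence.

Our contributions are:

1. We prove an exact identity for Boltzmann sampling and determine the worst-case regret of OPS, up to universal constants, for every ensemble size, horizon and temperature (Section 2).
2. We give a corrected update with near-minimax regret for changing members, and a self-tuned version that also has logarithmic regret under a gap. The corrected update further converts a guarantee for one member into a guarantee against the optimal policy (Section 3).
3. We show that no temperature schedule can substitute for the correction (Section 4).

All theorems are proved in Appendix B.

## 2. Preliminary and Backgrounds

**Notation.** The ensemble has $n\ge2$ members. Write $\mathbb E_k$ for expectation given the history before episode $k$, and call a quantity *predictable* if that history determines it. Let $R_k(i)$ be the return that the current policy of member $i$ would collect in episode $k$. The agent draws $I_k$ from a predictable distribution $p_k$ and observes $R_k(I_k)$.

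Given the history, the vector $R_k$ is independent of $I_k$. Its law may depend on the history arbitrarily, so members may be retrained and may share data. Returns lie in $[0,1]$ unless stated otherwise. An ensemble is *frozen* if the conditional law of $R_k$ is always the same. We define

$$\mathrm{Regret}(K,j)=\mathbb E\sum_{k=1}^K\big(R_k(j)-R_k(I_k)\big),\qquad \mathrm{Regret}(K)=\max_j\mathrm{Regret}(K,j).$$

Throughout, $L=3+\log(1+K/n)$, and $c$ denotes a positive universal constant that may change between uses.

**OPS.** Fix a temperature $\tau>0$. Starting from scores $S_1(i)=0$, let

$$V_k=\tau\log\Big(\frac1n\sum_i e^{S_k(i)/\tau}\Big),\qquad p_k(i)=\frac1n\,e^{(S_k(i)-V_k)/\tau}.\tag{1}$$

We call $V_k$ the *soft value* of the ensemble. For a predictable baseline $b_k$, consider the update

$$S_{k+1}(i)=S_k(i)+\mathbb 1\{I_k=i\}\,\big(R_k(i)-b_k\big).\tag{2}$$

OPS is the case $b_k=0$. This is equation 13 of Wang et al. (2023), where we take a member that is not run to collect nothing. The right scale on which to read the scores is

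$$\phi(x)=\tau\,(1-e^{-x/\tau}).$$

It satisfies $\phi(x)\le\min\{x,\tau\}$ for all $x$, and $\phi(x)\ge x-x^2/(2\tau)$ for $x\ge0$.

**Proposition 1** *For every member $j$,*

$$n\,\mathbb E_k\big[\phi(S_{k+1}(j))-\phi(S_k(j))\big]=e^{(b_k-V_k)/\tau}\;\mathbb E_k\big[\phi(R_k(j))-\phi(b_k)\big].\tag{3}$$

**Proof:** For all real $s,r,b$,

$$\phi(s+r-b)-\phi(s)=e^{(b-s)/\tau}\big(\phi(r)-\phi(b)\big).\tag{4}$$

Take $s=S_k(j)$ and multiply by $np_k(j)=e^{(s-V_k)/\tau}$. □

The sampling probability has cancelled, just as it does under importance weighting. What remains in OPS is a factor $\gamma_k=e^{-V_k/\tau}$, common to all members. For a frozen ensemble, summing (3) gives $\mathbb E\sum_k\gamma_k\le n\tau/\mathbb E\phi(R_1(j))$, whatever the horizon. With returns of constant size, OPS therefore uses only about $n\tau$ episodes' worth of evidence.

> **EXAMPLE 1. TWO FAILURES OF OPS.** Let two members have constant returns $1$ and $1/2$. The worse member is chosen in every episode with probability $\prod_{m\ge0}(1+e^{-m/(2\tau)})^{-1}>0$.
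>
> Now subtract $3/2$ from both returns, which leaves the decision problem unchanged. Whenever the worse member has had at most a third of the episodes, its score is at least that of the better one, so it is chosen with probability at least $1/2$.
>
> In both cases the regret at a fixed temperature grows linearly.

For returns in $[0,1]$, a higher temperature makes an early mistake less likely but prolongs exploration. The next theorem quantifies this tradeoff.

**Theorem 1** *For all $n\ge2$, $K\ge1$ and $\tau>0$, the supremum of the regret of OPS over frozen ensembles is, up to universal constant factors,*

$$\min\Big\{K,\ \ n\tau+K\sqrt{\frac{\log n}{\tau}}\Big\}.$$

*The lower bound holds even with deterministic returns. The best temperature gives regret $\Theta(\min\{K,(n\log n)^{1/3}K^{2/3}\})$.*

The two terms balance at $\tau=(K/n)^{2/3}(\log n)^{1/3}$. For the sizes used by Wang et al. ($n=25$ and $125\le K\le600$), this lies between 4 and 13. Up to constants, it agrees with their empirical advice of about five times the best return. The resulting rate is nevertheless that of explore-then-commit. Can a rule of the form (1)–(2) do better?

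## 3. Method

### 3.1. An improved score update

By Proposition 1, exactly one baseline makes the factor in (3) equal to one, namely $b_k=V_k$. We call the resulting rule *centered OPS*. In terms of the weights $w(i)=e^{S(i)/\tau}/n$, the two rules are

$$\text{OPS: }\ w(I)\leftarrow w(I)\,e^{R/\tau},\qquad\qquad \text{centered OPS: }\ w(I)\leftarrow p(I)\,e^{R/\tau}.\tag{5}$$

Both sample from $p=w/\sum_iw(i)$ and leave the other weights untouched. The correction thus consists of normalizing only the weight that was played.

**Theorem 2** *Suppose only that the returns are nonnegative and have finite means. For every member $j$ and every constant $z\in[0,\tau]$, centered OPS satisfies*

$$\mathrm{Regret}(K,j)\le nL\tau+\frac1\tau\sum_{k=1}^K\mathbb E\big(R_k(j)-z\big)^2.$$

*For returns in $[0,1]$, the choice $\tau=\frac12\sqrt{K/(nL)}$ gives $\mathrm{Regret}(K)\le\sqrt{nKL}$.*

Every algorithm has worst-case regret $\Omega(\sqrt{nK})$ when $K\ge n$ (Auer et al., 2002), so this is optimal up to $\sqrt L$. Only the fluctuations of the comparator enter the bound, and the other members may have infinite variance. If the sum of squares is at most $Q$, then $\tau=\max\{z,\sqrt{Q/(nL)}\}$ gives

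$$\mathrm{Regret}(K,j)\le 2\sqrt{nLQ}+nLz.\tag{6}$$

### 3.2. The proposed algorithm

When one member is clearly best, a much lower temperature suffices. Algorithm 1 starts cold and doubles the temperature only if the sampling distribution stays spread out. It runs centered OPS on the slightly stretched returns $\phi^{-1}(R)=-\tau\log(1-R/\tau)$.

> **Algorithm 1** Self-tuned centered OPS
>
> **Require:** $\tau\leftarrow2$, $G\leftarrow0$, and $w(i)\leftarrow1/n$ for all $i$.
>
> **for** $K$ episodes **do**
> 1. Draw $I\sim p=w/\sum_iw(i)$, run member $I$, and observe its return $R$.
> 2. Set $w(I)\leftarrow p(I)/(1-R/\tau)$ and $G\leftarrow G+1-p(I)$.
> 3. If $G\ge nL\tau^2$, double $\tau$ and reset $G$ and $w$.
> 4. Train the members in any way.
>
> **end for**

No return is divided by a probability, and line 2 changes a single score by at most 2.

**Theorem 3** *For every ensemble, Algorithm 1 satisfies*

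$$\mathrm{Regret}(K)\le12\sqrt{nKL}+12nL.$$

*If some member $j$ and some $\Delta>0$ satisfy $\mathbb E_kR_k(j)\ge\mathbb E_kR_k(i)+\Delta$ for all $k$ and all $i\ne j$, then also*

$$\mathrm{Regret}(K)\le312\,nL/\Delta.$$

The algorithm does not know $\Delta$. For Bernoulli returns with equal gaps and means bounded away from 0 and 1, the second bound has the order of the asymptotic lower bound of Lai & Robbins (1985).

### 3.3. Sampling policies that must explore

The preceding bounds compare the agent with the members as they actually evolved. A member that improves only when it is run could be neglected before it becomes good. Centered OPS protects against this as well.

Let $v^\star\in[0,1]$ be the optimal value of the MDP, so that $\mathbb E_kR_k(i)\le v^\star$ for all $i,k$. Fix a member $j$, and write its regret on its own episodes as

$$D_k=\sum_{l<k}\mathbb 1\{I_l=j\}\big(v^\star-\mathbb E_lR_l(j)\big).$$

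**Theorem 4** *Centered OPS satisfies*

$$Kv^\star-\mathbb E\sum_{k=1}^KR_k(I_k)\le e\Big(nL\tau+\frac K\tau\Big)+K\,\mathbb P(D_K>\tau).$$

For example, suppose that some unidentified member has regret at most $B$ on its own episodes with probability $1-1/K$, where $B\ge\sqrt K$. With $\tau=B$, the ensemble has regret $O(nLB)$ against the optimal policy, however badly the other members approximate the posterior.

## 4. Comparisons and Ablations

### 4.1. Comparison with existing methods

The table lists the closest guarantees that we know, omitting constants.

| Rule | Importance weights | Arbitrary ensembles | Frozen, minimum gap $\Delta$ |
|---|---|---|---|
| Softmax policy gradient (Lattimore, 2026) | no | none known | $n\log n\log^2K/\Delta^2$, tuned to $\Delta$ |
| LB-Prod (Zimmert & Marinov, 2024) | no | $\sqrt{nK\log K}$ | no logarithmic bound known |
| **Algorithm 1** | **no** | $\sqrt{nK\log K}$ | $n\log K/\Delta$ |
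| Tsallis-INF (Zimmert & Seldin, 2021) | yes | $\sqrt{nK}$ | $\sum_{i:\Delta_i>0}\log K/\Delta_i$ |

Algorithm 1 improves on both rules that avoid importance weights. Tsallis-INF, which uses them, remains sharper on these two criteria.

Among unrestricted algorithms, the closest result to (6) that we know is the bound $O(\sqrt{nQ\log K}+n\log^2K)$ of Wei & Luo (2018), also tuned to $Q$. It assumes bounded losses and estimates the means by reservoir sampling. Bound (6) needs neither an upper bound on returns nor mean estimates, and it saves a logarithm in the additive term.

### 4.2. Ablation Studies

**Could a temperature schedule replace the baseline?** Suppose that we keep $b_k=0$ and sample with $p_k(i)\propto e^{S_k(i)/\tau_k}$. The schedule may depend on $K$ and need not be monotone.

**Theorem 5** *Let $n=2$, and fix any deterministic temperatures $\tau_1,\dots,\tau_K\in(0,\infty]$.*

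*(i) Some frozen ensemble gives OPS regret at least $cK^{2/3}$.*

*(ii) If $K$ is even, some ensemble with deterministic returns that are nondecreasing in $k$ gives OPS regret at least $cK$.*

Part (ii) concerns the intended use of OPS, in which members improve during training.

## 5. Related Works

**Boltzmann exploration.** Cesa-Bianchi et al. (2017) show that Boltzmann sampling over empirical means is suboptimal under monotone schedules, and repair it using per-arm counts. Softmax policy gradient is analyzed by Mei et al. (2023), Baudry et al. (2025) and Lattimore (2026). Accumulating raw returns, as OPS does, goes back to reinforcement models such as that of Erev & Roth (1998). Lock-in under rapidly growing reinforcement is classical, and our lower bound in Theorem 1 uses Rubin's exponential embedding (Davis, 1990).

**Baselines.** Reinforcement comparison is update (2) with a running average of returns as its baseline (Sutton & Barto, 1998). Subtracting the soft value appears in dynamic policy programming (Azar et al., 2012) and Munchausen RL (Vieillard et al., 2020). Centered OPS is the one-state form of that update, applied only to the action drawn from its own Boltzmann policy. Those works analyze updates of all actions and the propagation of errors. They do not bound the regret of exploring with the update.

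**Adversarial bandits and model selection.** Line 2 of Algorithm 1 is an unprojected step of log-barrier mirror descent (Foster et al., 2016). Our analysis shows that normalizing the played weight can replace the projection. Zimmert & Marinov (2024) remove importance weights differently, by linearizing mirror descent. The doubling and self-bounding steps in Theorem 3 follow Wei & Luo (2018). Guarantees like Theorem 4 are known for purpose-built selectors, with better dependence on $n$ (Agarwal et al., 2017; Pacchiano et al., 2020).

## 6. Summary and Future Works

Boltzmann sampling over accumulated returns performs importance weighting implicitly. In OPS, the normalization discounts later evidence, which limits the rule to $K^{2/3}$ regret for frozen members and can cause linear regret for improving ones. Normalizing only the played weight removes this effect.

It remains open whether a rule of the form (1)–(2) can attain $O(\sqrt{nK})$ regret. It would also be interesting to know whether Proposition 1 has a useful analogue when a member is drawn at every state.

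## A. Extended Discussions

### A.1. Reading of the OPS rule

Algorithm 1 of Wang et al. (2023) runs one policy per episode, and their equation 13 contains no importance weights. We analyze the rule as printed, with zero return for members that are not run. If every member were evaluated in every round, the rule would be ordinary exponential weights, but each round would cost $n$ real episodes.

### A.2. Limitations

Our regret bounds hold in expectation, and we report no experiments. The lower bounds are worst-case statements with small constants, so they do not conflict with the reported gains of OPS over a few hundred episodes. Theorem 5 covers only schedules fixed in advance.

## B. Theoretical Analysis

We repeatedly use $e^u\le1+u+u^2$ for $u\le1$. Two lemmas are deferred to Section B.6.

### B.1. Proof of Theorem 1

**Upper bound.** The regret is at most $K$, which suffices for $\tau<1$. Let $\tau\ge1$. Write $\mu_i$ for the mean returns, let member 1 be best, and put $\Delta_i=\mu_1-\mu_i$ and $a_i=\mathbb E\phi(R_1(i))$. Then $\mu_i-1/(2\tau)\le a_i\le\mu_i$.

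The process $Y_k(i)=\phi(S_k(i))$ lies in $[0,\tau]$ and has increments in $[0,1]$. By (3), their conditional mean is $a_i\gamma_k/n$. In particular,

$$a_1\,\mathbb E\sum_k\gamma_k/n\le\tau.\tag{7}$$

Put $\varepsilon=8\sqrt{\log n/\tau}\ge1/\tau$. Members with $\Delta_i\le\varepsilon$ contribute at most $K\varepsilon$ in total. Fix $i$ with $\Delta_i>\varepsilon$, and let $\delta=1-a_i/a_1$. Then $1\ge\delta\ge a_1\delta\ge\Delta_i/2$.

Consider $U_k=Y_k(i)-(1-\delta/2)Y_k(1)$. Only one member moves in each episode, so the increment $\xi$ of $U_k$ satisfies

$$|\xi|\le1,\qquad \mathbb E_k\xi=-\frac{\delta a_1\gamma_k}{2n},\qquad \mathbb E_k\xi^2\le\frac{2a_1\gamma_k}{n}.$$

Hence $\mathbb E_ke^{\delta\xi/4}\le1$, and $e^{\delta U_k/4}$ is a nonnegative supermartingale starting at 1.

If $e^{-S_k(i)/\tau}\le\delta/4$, then $U_k\ge\tau\delta/4$. By the maximal inequality, this happens for some $k$ with probability at most $e^{-\tau\delta^2/16}\le e^{-\tau\Delta_i^2/64}$. Otherwise $p_k(i)\le4\gamma_k/(n\delta)$ for all $k$. Using (7),

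$$\Delta_i\,\mathbb E\sum_kp_k(i)\le\frac{4\tau\Delta_i}{a_1\delta}+K\Delta_ie^{-\tau\Delta_i^2/64}\le8\tau+\frac{K\varepsilon}{n}.$$

The last step uses that $xe^{-\tau x^2/64}$ decreases for $x\ge\varepsilon$. Summing over members gives $\mathrm{Regret}(K)\le8n\tau+2K\varepsilon$.

**First lower bound.** Take constant returns $(1,0,\dots,0)$. While $S_k(1)\le\tau$, we have $p_k(1)\le\min\{e/n,3/4\}$. For the score to exceed $\tau$, member 1 must be selected more than $\tau$ times under this condition. By Markov's inequality, $\mathbb P(S_k(1)>\tau)\le1/2$ whenever $k-1\le n\tau/6$. Each such episode has regret at least $1/8$, so

$$\mathrm{Regret}(K)\ge\tfrac18\min\{K,n\tau/6\}.\tag{8}$$

This finishes the proof if $\tau>K/2$.

**Second lower bound.** Let $\tau\le K/2$, and set

$$d=\lceil\tau\rceil,\qquad J=\lceil K/2\rceil\ge d,\qquad \beta=\tfrac12\min\{1,\sqrt{\log n/d}\},\qquad \Delta=\beta/2000.$$

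Take constant returns $\mu_1=1$ and $\mu_i=1-\Delta$ for $i\ge2$.

Let $E_{i,m}$, for $m\ge0$, be independent standard exponential variables. Give member $i$ a clock whose successive waiting times are $E_{i,m}e^{-m\mu_i/\tau}$. By memorylessness, the owners of the first $K$ rings have the law of $I_1,\dots,I_K$. The $J$-th ring of member $i$ occurs at

$$T_i=\sum_{m<J}E_{i,m}e^{-m\mu_i/\tau}.$$

Suppose $T_i<T_1$ for some $i\ge2$. Then either member 1 has fewer than $J$ of the first $K$ rings, or member $i$ has at least $J$ of them. In both cases at least $K/2$ episodes are suboptimal.

Let $t$ be the median of $T_1$, and fix $i\ge2$. Write $T_i=T'+W$, where $T'=\sum_{m<J}E_{i,m}e^{-m/\tau}$ has the law of $T_1$. The remainder $W$ is a nonnegative combination of the $E_{i,m}$. Since $\sum_mme^{-mu}=1/(4\sinh^2(u/2))\le u^{-2}$,

$$\mathbb EW\le\sum_m\frac{m\Delta}{\tau}e^{-m/(2\tau)}\le4\Delta d.$$

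Let $A=\sum_{m<d}E_{i,m}e^{-m/\tau}\ge e^{-1}\sum_{m<d}E_{i,m}$. We have $\mathbb P(\sum_{m<d}E_{i,m}\le sd)\le(sd)^d/d!\le(es)^d$. Taking $s=1/(8e)$ gives $\mathbb P(A<d/60)\le1/8$. Thus, with probability at least $1/2-1/8-1/8=1/4$,

$$T'\le t,\qquad W\le32\Delta d,\qquad A\ge d/60.$$

Now multiply $E_{i,0},\dots,E_{i,d-1}$ by $1-\beta$. This lowers $T'$ by $\beta A$ and does not raise $W$. On the event above, it makes $T_i<t$.

The likelihood ratio of the scaled law to the original law has second moment $(1-\beta^2)^{-d}\le e^{2d\beta^2}\le n$. By Cauchy–Schwarz, $\mathbb P(T_i<t)\ge1/(16n)$ under the original law. Independence of the clocks gives

$$\mathbb P\Big(\min_{i\ge2}T_i<t\le T_1\Big)\ge\tfrac12(1-e^{-1/32}).$$

Hence $\mathrm{Regret}(K)\ge c\beta K\ge cK\min\{1,\sqrt{\log n/\tau}\}$. Together with (8), this proves the theorem. □

### B.2. Proof of Theorem 2

We have $\phi(x)\le x$ for all $x$, and $\phi(x)\ge x-x^2/\tau$ for $x\ge-\tau$. Apply the first inequality to $V_k-z$ and the second to $R_k(j)-z$:

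$$\begin{aligned}R_k(j)-V_k&\le\phi(R_k(j)-z)-\phi(V_k-z)+(R_k(j)-z)^2/\tau\\&=e^{z/\tau}\big(\phi(R_k(j))-\phi(V_k)\big)+(R_k(j)-z)^2/\tau.\end{aligned}$$

By Lemma 2(a), the first term has expected sum at most $en\tau$. Adding Lemma 2(b) proves the first claim.

For the second claim, take $z=1/2$ if $K\ge nL$. If $K<nL$, the regret is at most $K\le\sqrt{nKL}$. □

### B.3. Proof of Theorem 3

Call the episodes run at one temperature a *stage*. Condition on the history at the start of a stage, and number its episodes $1,\dots,T$. The event $\{k\le T\}$ is predictable. Within the stage, the algorithm is centered OPS with returns $\tilde R_k(i)=\phi^{-1}(R_k(i))$, which lie in $[0,2]$ because $\tau\ge2$.

Write $\tilde R_k=\tilde R_k(I_k)$, $g_k=1-p_k(I_k)$ and $\psi(x)=x-\phi(x)$. Then

$$R_k(j)-R_k(I_k)=\big[\phi(\tilde R_k(j))-\phi(V_k)\big]+\big[V_k-\tilde R_k\big]+\big[\psi(\tilde R_k)-\psi(V_k)\big].$$

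By Lemma 2, the first two brackets have expected sum at most $n\tau(L-2)$.

For the third bracket, let $V_{T+1}$ denote the soft value before any reset. Lemma 1 gives $V_k\in[0,2]$ and $\tilde R_k-V_{k+1}\le2g_k$. The function $\psi$ is convex, and $\psi'(\tilde R_k)=R_k(I_k)/\tau\in[0,1/\tau]$. Hence

$$\psi(\tilde R_k)-\psi(V_{k+1})\le2g_k/\tau.$$

We also have $\psi(V_1)=0$, $\psi(V_{T+1})\le2/\tau$ and $\sum_{k\le T}g_k\le nL\tau^2+1$. Telescoping gives

$$\sum_{k\le T}\big[\psi(\tilde R_k)-\psi(V_k)\big]\le2nL\tau+4/\tau.$$

The conditional expected regret of the stage is therefore at most $3nL\tau$.

Let $\bar\tau$ be the temperature of the last stage, and let $\Gamma\le K$ be the sum of $g_k$ over all $K$ episodes. The stage temperatures sum to at most $2\bar\tau$. If $\bar\tau>2$, the preceding stage was completed, so $\Gamma\ge nL\bar\tau^2/4$. Thus $\bar\tau\le2+2\sqrt{\Gamma/(nL)}$, and Jensen's inequality yields

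$$\mathrm{Regret}(K)\le6nL\,\mathbb E\bar\tau\le12nL+12\sqrt{nL\,\mathbb E\Gamma}.$$

This proves the first claim.

Under the gap condition, write $\rho=\mathrm{Regret}(K)$. We have $\mathbb E_kg_k=1-\sum_ip_k(i)^2\le2(1-p_k(j))$, so $\mathbb E\Gamma\le2\rho/\Delta$. Therefore

$$\rho\le12nL+12\sqrt{2nL\rho/\Delta}\le12nL+\rho/2+144nL/\Delta.$$

Rearranging and using $\Delta\le1$ proves the second claim. □

### B.4. Proof of Theorem 4

Let $\ell_k=v^\star-\mathbb E_kR_k(j)\ge0$ and $\omega_k=e^{-D_k/\tau}$. The sequence $\omega_k$ is predictable and nonincreasing. Applying (4) with $s=S_k(j)+D_k$ gives

$$n\,\mathbb E_k\big[\phi(S_{k+1}(j)+D_{k+1})-\phi(S_k(j)+D_k)\big]=\omega_k\,\mathbb E_k\big[\phi(R_k(j)+\ell_k)-\phi(V_k)\big].$$

The variable $R_k(j)+\ell_k$ is nonnegative, with conditional mean $v^\star$ and conditional variance at most $1/4$. The right side is therefore at least $\omega_k(v^\star-1/\tau-V_k)$. Summing and using $\phi\le\tau$,

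$$\mathbb E\sum_k\omega_k(v^\star-V_k)\le n\tau+K/\tau.$$

Let $r_k=v^\star-\mathbb E_kR_k(I_k)\in[0,1]$. Adding Lemma 2(b) gives $\mathbb E\sum_k\omega_kr_k\le nL\tau+K/\tau$. Finally, $r_k\le e\,\omega_kr_k+\mathbb 1\{D_K>\tau\}$ for every $k\le K$. □

### B.5. Proof of Theorem 5

**Part (i).** Let $\rho$ be the supremum of the regret over frozen ensembles. Call episode $k$ *warm* if $k/\tau_k\le15$, and *cold* otherwise. With constant returns $(1,0)$, the first episode has regret $1/2$, and each warm episode has regret at least $1/(1+e^{15})$. So $\rho\ge1/2$, and there are at most $B=(1+e^{15})\rho$ warm episodes.

Put $h=\lceil\sqrt{3B}\rceil\ge2$ and $\delta=1/(8h)$. If $8h^2>K$, then $\rho\ge cK$ and we are done. Otherwise take Bernoulli returns with means $1/2+\delta$ and $1/2$. Let $X_k=S_k(2)-S_k(1)$, let $\sigma$ be the first $k$ with $|X_k|=h$, and let

$$F=\{\sigma\le4h^2+1,\ X_\sigma=h\}.$$

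First consider the law $\mathbb P_0$ under which both means are $1/2$. There,

$$\mathbb E_k[X_{k+1}^2-X_k^2]=2X_k\big(p_k(2)-\tfrac12\big)+\tfrac12\ge\tfrac12.$$

By optional stopping, $\min\{\sigma-1,4h^2\}$ has mean at most $2h^2$. Markov's inequality and symmetry give $\mathbb P_0(F)\ge1/4$. Over $4h^2$ episodes, the second moment of $d\mathbb P_0/d\mathbb P$ under $\mathbb P$ is at most $(1-4\delta^2)^{-4h^2}\le4/3$. Hence $\mathbb P(F)\ge3/64$ by Cauchy–Schwarz.

Now let $Y_k=X_k-\delta k$. On $F$ we have $Y_\sigma\ge h/4$. While $Y_k>0$, we have $p_k(2)\ge1/2$. If the episode is also cold, then $p_k(2)\ge1/(1+e^{-15\delta})\ge1/2+3\delta$, because $15\delta\le1$. Since $\mathbb E_k[X_{k+1}-X_k]\ge p_k(2)-1/2-\delta$,

$$\mathbb E_ke^{-\delta(Y_{k+1}-Y_k)}\le\exp\big(2\delta^2-\delta\,\mathbb E_k[X_{k+1}-X_k]\big)\le\begin{cases}1&k\text{ cold},\\ e^{3\delta^2}&k\text{ warm}.\end{cases}$$

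By optional stopping, given $F$, the probability that $Y_k\le0$ for some $k\in[\sigma,K]$ is at most $\exp(3\delta^2B-\delta h/4)\le e^{-1/64}$.

So with probability at least $c$, we have $p_k(2)\ge1/2$ for all $4h^2<k\le K$. There are at least $K/2$ such episodes. Thus $\rho\ge c\delta K\ge cK/\sqrt\rho$, which gives $\rho\ge cK^{2/3}$.

**Part (ii).** Let $\rho$ now be the supremum over deterministic nondecreasing returns, and call $k$ warm if $K/\tau_k\le320$. With constant returns $(1/4,0)$, member 2 is selected at most $4\rho$ times in expectation. It has probability at least $1/(1+e^{80})$ in each warm episode. So there are at most $B=4(1+e^{80})\rho$ warm episodes.

Modify this ensemble so that member 2 returns 1 after episode $K/2$. The first half is unchanged. By Markov's inequality, member 1 has score at least $K/16$ at half time, except with probability $16\rho/K$.

On that event, as long as $S_k(2)\le K/32$, every later cold episode has $p_k(2)\le e^{-10}$. Applying Markov's inequality to the number of second-half selections of member 2 made while its score is at most $K/32$, we obtain

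$$\mathbb P\big(S_{K+1}(2)>K/32\big)\le\frac{16\rho}{K}+\frac{32}{K}\big(B+Ke^{-10}\big).$$

Either $\rho\ge cK$ for a sufficiently small $c$, or this probability is at most $1/4$. In the second case the expected total return is at most $K/4+K/32+K/8=13K/32$. Member 2 would have collected $K/2$, so $\rho\ge3K/32$. □

### B.6. Technical Lemmas

Both lemmas concern centered OPS with nonnegative returns of finite mean.

**Lemma 1** *Let $g_k=1-p_k(I_k)$. Then $V_{k+1}$ lies between $V_k$ and $R_k(I_k)$, and*

$$V_{k+1}\ge g_kV_k+(1-g_k)R_k(I_k).$$

*In particular, each $V_k$ is nonnegative and has finite mean.*

**Proof:** The weights sum to $e^{V_k/\tau}$. By (5),

$$e^{V_{k+1}/\tau}=g_k\,e^{V_k/\tau}+(1-g_k)\,e^{R_k(I_k)/\tau}.$$

The claims follow from monotonicity and convexity of the exponential, together with $V_1=0$. □

**Lemma 2** *For every member $j$ and every predictable nonincreasing sequence $\omega_k\in[0,1]$,*

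$$\text{(a)}\quad\mathbb E\sum_{k=1}^K\omega_k\big(\phi(R_k(j))-\phi(V_k)\big)\le n\tau,$$

$$\text{(b)}\quad\mathbb E\sum_{k=1}^K\omega_k\big(V_k-R_k(I_k)\big)\le n\tau\log(1+K/n).$$

**Proof:** Since $\omega_k=\int_0^1\mathbb 1\{\omega_k>u\}\,du$, it suffices to treat predictable indicators $\omega_k=\mathbb 1\{k\le T\}$ with $T\le K$.

By Lemma 1, both $\phi(R_k(i))$ and $\phi(V_k)$ lie in $[0,\tau]$. By (4), each increment of $\phi(S_k(i))$ has conditional absolute mean at most $\tau/n$, so it is integrable. Summing (3) with $b_k=V_k$ gives, for every $i$,

$$n\,\mathbb E\,\phi(S_{T+1}(i))=\mathbb E\sum_{k\le T}\big(\phi(R_k(i))-\phi(V_k)\big).$$

The left side is at most $n\tau$, which proves (a).

The right side is at least $-K\tau$, so $\mathbb E\,e^{-S_{T+1}(i)/\tau}\le1+K/n$. Jensen's inequality then gives $-\mathbb E\,S_{T+1}(i)\le\tau\log(1+K/n)$. By (2),

$$\sum_{k\le T}\big(V_k-R_k(I_k)\big)=-\sum_iS_{T+1}(i),$$

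and summing over $i$ proves (b). □
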